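# Deviation from Euclidean efficiency for location problems with attraction and repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract** When distances derive from a scalar product, the efficient set of an unconstrained location problem with attraction and repulsion is an explicit unbounded convex set $K$. We ask how far from $K$ the efficient set of another norm on $\mathbb R^n$ can be. The attracting and repulsive sets are assumed nonempty and compact, with disjoint convex hulls. We prove that the deviation within distance $R$ of the origin is $o(R)$ for all such data iff the norm is smooth and strictly convex. In the plane, the efficient set of such a norm equals $K$ outside a bounded set. Let $D$ be the diameter of the demand and $g$ the gap between the two hulls. In dimension at least three, the deviation is bounded by a fixed multiple of $D^2/g$ for all data iff the unit sphere is of class $C^{2,1}$ with positive curvature. For these norms the order $D^2/g$ is optimal unless the norm is Euclidean. For the $\ell_p$ norm in dimension at least three, the worst growth of the deviation is exactly $R^{(3-p)/2}$ if $1\le p<2$ and $R^{1/2}$ if $2<p<\infty$.

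**Keywords** Continuous location · Efficient solutions · Attraction and repulsion · $\ell_p$ norms · Curvature

## 1 Introduction

A semi-desirable facility should be near some demand points and far from others. A location is efficient if no move helps one of these points without harming another.

When all the points attract, the Euclidean efficient set is their convex hull (Kuhn 1967). This remains true for strictly convex norms in the plane, see Wendell and Hurter (1973), Thisse et al. (1984), Durier and Michelot (1986). In higher dimension such hull properties characterize scalar products, see Durier (1987) and, for geometric medians, Moran et al. (2025). However, for every norm the efficient points stay within a fixed multiple of the diameter of the demand from the hull.

Repulsion changes the situation, because the efficient set becomes unbounded. For an attracting set $A^+$ and a repulsive set $A^-$ with disjoint convex hulls, Jourani et al. (2009) proved that the efficient set of any scalar product is
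$$K=\operatorname{co}(A^+)+\operatorname{cone}[\operatorname{co}(A^+)-\operatorname{co}(A^-)].$$
For other norms they obtained necessary conditions, and they left the $\ell_p$ case open. Their proof uses the flatness of bisectors, which holds only for scalar products (Day 1947). The flatness of shadow boundaries is similarly rigid, see Ivanov et al. (2025) and Zawalski (2026) for recent results. These theorems identify the Euclidean case but do not measure the error made elsewhere.

The formula for $K$ does not mention the norm. It is thus natural to use it for every norm and to ask how wrong it is. We have not found this question in the literature.

The answer is governed by the regularity of the unit sphere. The error is sublinear for all data exactly for smooth strictly convex norms. In the plane it then vanishes outside a bounded set, which settles the planar $\ell_p$ problem, $1<p<\infty$, far from the demand. Our main result concerns dimension at least three. A uniform bound of order $D^2/g$ holds exactly when the sphere has a Lipschitz, nondegenerate second fundamental form. No regularity is assumed beforehand: it is deduced from the position of the efficient points. For $\ell_p$ norms in these dimensions we find the exact growth exponent. It tends to $1/2$ as $p\to2$ from either side, although there is no error at $p=2$.

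Section 2 contains the definitions and two lemmas. Section 3 deals with sublinear deviation and with the plane, Sect. 4 with bounded deviation, and Sect. 5 with $\ell_p$ norms. Section 6 concludes.

## 2 Notations, definitions and first properties

Let $\gamma$ be a norm on $X=\mathbb R^n$, $n\ge2$, with unit sphere $S$. Its dual norm is $\gamma^\circ$, with unit sphere $S^\circ$. We use the Euclidean norm $|\cdot|$ to measure errors, and dist and diam refer to it. If $\gamma$ is smooth (differentiable off the origin) and strictly convex, then $\nabla\gamma:S\to S^\circ$ is a homeomorphism with inverse $\nabla\gamma^\circ$. The letters $c,C$ denote positive constants which may change from line to line.

A pair $(A^+,A^-)$ of nonempty compact sets is *separated* if their convex hulls are disjoint. All pairs below are separated. We put $A=A^+\cup A^-$ and
$$D=\operatorname{diam}A,\qquad g=\operatorname{dist}(\operatorname{co}A^+,\operatorname{co}A^-),\qquad \Gamma=\operatorname{cone}(\operatorname{co}A^+-\operatorname{co}A^-).$$
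The cone $\Gamma$ is closed and pointed, and $K=\operatorname{co}A^++\Gamma$. By Theorems 4.4 and 4.5 of Jourani et al. (2009),
$$x\in K\iff \operatorname{co}A^+\cap\operatorname{co}(A^-\cup\{x\})\ne\emptyset. \tag{1}$$

**Definition 2.1** For $x,y\in X$ let $f(z)=\gamma(x-z)-\gamma(y-z)$. We write $y\succeq x$ if $f\ge0$ on $A^+$ and $f\le0$ on $A^-$. The point $x$ is *strictly efficient* if $y\succeq x$ implies $y=x$. It is *efficient* if $y\succeq x$ implies $f=0$ on $A$. It is *weakly efficient* if no $y$ gives $f>0$ on $A^+$ and $f<0$ on $A^-$.

The corresponding sets satisfy $A^+\subset SE\subset E\subset WE$.

**Definition 2.2** The *deviation* is
$$\Delta(R)=\max\Big\{\sup_{x\in WE,\ |x|\le R}\operatorname{dist}(x,K),\ \sup_{x\in K,\ |x|\le R}\operatorname{dist}(x,E)\Big\}.$$

We always have $\Delta(R)=O(R)$. The limit $\Delta(\infty)$ is the larger of the Hausdorff distances from $K$ to $E$ and from $K$ to $WE$.

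**Lemma 2.1** *For every $x$ there is an efficient $y\succeq x$. Every $y\succeq x$ satisfies $|\gamma(y)-\gamma(x)|\le2\max_A\gamma$.*

*Proof* The second assertion follows from the triangle inequality. Take dense sequences $(a_j)$ in $A^+$ and $(b_j)$ in $A^-$. Any minimizer of $\sum_j2^{-j}[\gamma(y-a_j)-\gamma(y-b_j)]$ on the compact set $\{y:y\succeq x\}$ is efficient. □

Consequently, if an optimization problem has a solution, and if passing from $x$ to $y\succeq x$ preserves feasibility and does not worsen the objective, then it has an efficient solution.

In the next lemma the Euclidean mirror image is replaced by the reflection law of Minkowski billiards (Gutkin and Tabachnikov 2002).

**Lemma 2.2** *Let $\gamma$ be smooth and strictly convex, and let $x\in WE$ with $s:=\operatorname{dist}(x,K)\ge6D$. After a translation taking a suitable point of $\operatorname{co}A$ to the origin, there is a point $y$ with $\gamma(y)=\gamma(x)$ and $|y-x|\ge s/6$ such that, for $w=\nabla\gamma(y)-\nabla\gamma(x)$,*
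$$\max_{z\in A}|F(z)-\langle w,z\rangle|\ge\frac{gs}{8|x|}\,|w| \tag{2}$$
*for every continuous function $F$ with the same sign as $f$.*

*Proof* First put the origin in $A^+$, so that $\Gamma\subset K$ and $s\le|x|$. There are unit vectors $\ell_0,\ell_1$ such that $\ell_1$ is nonnegative on $\Gamma$, $\langle\ell_1,x\rangle\le-s$, and $\langle\ell_0,a-b\rangle\ge g$ for $a\in A^+$, $b\in A^-$. Let $\ell$ be the unit vector in the direction of $\ell_1+s\ell_0/(2|x|)$. Then $\langle\ell,x\rangle\le-s/3$ and $\langle\ell,a-b\rangle\ge gs/(3|x|)$.

Move the origin to a point of $\operatorname{co}A$ at which $\ell$ is halfway between $\max_{A^-}\ell$ and $\min_{A^+}\ell$. The move has length at most $D\le s/6$, so that now
$$\langle\ell,x\rangle\le-s/6,\qquad \pm\langle\ell,z\rangle\ge gs/(8|x|)\quad(z\in A^\pm).$$
Since $\langle\ell,x\rangle<0$, the half-line $\nabla\gamma(x)+t\ell$, $t>0$, enters the interior of the dual ball. It leaves the ball at a point $\nabla\gamma(y)$, where we choose $\gamma(y)=\gamma(x)$. Thus $w=|w|\ell$ and $\langle w,y\rangle=\gamma(y)-\langle\nabla\gamma(x),y\rangle>0$, whence $|y-x|\ge s/6$. If (2) failed, $f$ would be positive on $A^+$ and negative on $A^-$. □

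## 3 Sublinear deviation

### 3.1 Arbitrary dimension

**Theorem 3.1** *We have $\Delta(R)=o(R)$ for every separated pair iff $\gamma$ is smooth and strictly convex. For any other norm, some pair with at most three points has $\Delta(R)\ge cR$ for large $R$.*

The proof uses the following observation.

**Lemma 3.1** *Let $\gamma$ be smooth and strictly convex. If $|x_k|\to\infty$, $x_k/\gamma(x_k)\to u\in\Gamma$ and $y_k\succeq x_k$, then $y_k/\gamma(x_k)\to u$.*

*Proof* By Lemma 2.1, every cluster point $v$ of $y_k/\gamma(x_k)$ lies in $S$. Passing to the limit in $f_k(a)-f_k(b)\ge0$ gives $\langle\nabla\gamma(v)-\nabla\gamma(u),a-b\rangle\ge0$ for $a\in A^+$, $b\in A^-$. As $u\in\Gamma$, we get $\langle\nabla\gamma(v),u\rangle\ge1$, hence $v=u$. □

*Proof of Theorem 3.1* Let $\gamma$ be smooth and strictly convex. Lemmas 2.1 and 3.1 give $\operatorname{dist}(x,E)=o(|x|)$ for $x\in K$. Suppose that $x_k\in WE$, $|x_k|\to\infty$ and $\operatorname{dist}(x_k,K)\ge\varepsilon|x_k|$. In Lemma 2.2, $|w_k|$ is then bounded below, because $\nabla\gamma$ is a homeomorphism on $S$. The uniform continuity of $\nabla\gamma$ near $S$ gives $f_k(z)-\langle w_k,z\rangle\to0$ uniformly on $A$. This contradicts (2).

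Suppose that $S$ contains a segment $[u,v]$ with $u\neq v$. Take $A^+=\{0\}$ and $A^-=\{-u\}$, so that $K=\mathbb R_+u$. If $y\succeq Rv$, then $R+1\le\gamma(y+u)\le\gamma(y)+1\le R+1$. So $Rv$ is efficient, and its distance to $K$ is proportional to $R$.

Suppose finally that $\gamma$ has distinct subgradients $w_1,w_2$ at $v\in S$. Choose a point of differentiability $u\in S$ whose gradient $\xi$ satisfies $\langle\xi,v\rangle<1$. The vectors $w_i-\xi$ are distinct and take the same positive value at $v$, so they are independent. Choose $e$ with $\langle w_1-\xi,e\rangle=-3$ and $\langle w_2-\xi,e\rangle=3$. It is not parallel to $u$, since both $\langle w_i-\xi,u\rangle$ are nonpositive. Take $A^+=\{0\}$ and $A^-=\{b_1,b_2\}$, where $b_1=e-\varepsilon u$, $b_2=-e-\varepsilon u$ and $\varepsilon>0$ is so small that $\langle w_i-\xi,b_i\rangle\le-2$. Then $K\supset\mathbb R_+u$.

For large $x$ with direction close to $u$, put $y=(\gamma(x)-1)v$. The subgradients of $\gamma$ at $x-b_i$ are close to $\xi$, so
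$$\gamma(y-b_i)\ge\gamma(x)-1-\langle w_i,b_i\rangle\ge\gamma(x)+1-\langle\xi,b_i\rangle>\gamma(x-b_i).$$
As $\gamma(y)<\gamma(x)$, we have $x\notin WE$. Hence $\operatorname{dist}(Ru,WE)\ge cR$ for large $R$. □

### 3.2 The plane

**Theorem 3.2** *Let $n=2$ and let $\gamma$ be smooth and strictly convex. For every separated pair, the sets $SE$, $E$, $WE$ and $K$ coincide outside a bounded set.*

*Proof* Let $x\in WE\setminus K$ be large. By Theorem 3.1 its direction is close to $\Gamma$, so $x\notin\operatorname{co}A^--\Gamma$. Apply (1) to $(A^+,A^-)$ and to $(A^-,A^+)$. We get two affine functions, positive on $A^+$ and negative on $A^-$, with opposite signs at $x$. A convex combination of them gives a line $x+\mathbb Ru$ which strictly separates $A^+$ from $A^-$.

Let $\delta\ne0$ be orthogonal to $\nabla\gamma(u)$. The odd function $\langle\nabla\gamma(\cdot),\delta\rangle$ vanishes only on $\mathbb Ru$. A small move from $x$ along $\delta$ or $-\delta$ therefore strictly improves all criteria, a contradiction.

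It remains to show that large points of $K$ are strictly efficient. Otherwise there are $x_k\in K$ tending to infinity and $y_k\succeq x_k$ with $y_k\ne x_k$. By Lemma 3.1 we may assume that their directions tend to the same $u\in\Gamma\cap S$. The function $f_k$ vanishes somewhere on $\operatorname{co}A$, so $[x_k,y_k]$ is a chord of a $\gamma$-circle centered in $\operatorname{co}A$. Its direction thus tends, along a subsequence, to a tangent $\delta$ of $S$ at $u$. Orient the plane so that $\det(u,\delta)>0$, take $k$ large and drop the index.

For $z\in\operatorname{co}A$ we have $\det(x-z,y-z)>0$. By strict convexity, $\nabla f(z)=\nabla\gamma(y-z)-\nabla\gamma(x-z)$ has positive scalar product with both $z-x$ and $y-z$. (This is the usual cone property of planar bisectors, see Martini and Swanepoel 2004.)

By (1), some line through $x$ meets both hulls. Each closed side of this line therefore meets both $A^+$ and $A^-$. Choosing $a\in A^+$ and $b\in A^-$ on suitable opposite sides, we obtain $\det(x-z,b-a)\ge0$ for $z\in[a,b]$. Hence
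$$b-a=\alpha_1(z-x)+\alpha_2(y-z),\qquad\alpha_2\ge0.$$
If $\alpha_1<0$, the direction of $b-a\in-\Gamma$ is close to $u$, which is impossible since $\Gamma$ is closed and pointed. So $\alpha_1\ge0$, and $f$ strictly increases from $a$ to $b$. This contradicts $f(a)\ge0\ge f(b)$. □

## 4 Bounded deviation

In this section $n\ge3$, and $c,C$ depend only on $\gamma$ unless otherwise stated. We denote the Hessian of $\gamma$ at $x$ by $H_x$, viewed as a matrix or as a bilinear form. By homogeneity $H_xx=0$. A vector is *tangent at $x$* if it is orthogonal to $\nabla\gamma(x)$.

**Definition 4.1** The norm $\gamma$ is of class $C^{2,1}_+$ if $H_x$ exists and has rank $n-1$ at every $x\in S$, and $x\mapsto H_x$ is Lipschitz on $S$.

**Theorem 4.1** *Let $n\ge3$. The following assertions are equivalent:*

(i) *there is $\kappa$ such that $\Delta(\infty)\le\kappa D^2/g$ for every separated pair;*

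(ii) *$\gamma$ is of class $C^{2,1}_+$.*

**Theorem 4.2** *Let $n\ge3$, and let $\gamma$ be of class $C^{2,1}_+$ and not induced by a scalar product. There are independent vectors $x,v$ and $c>0$ such that, for each $0<\theta\le1$, the pair $A^+=\{v,-v\}$, $A^-=\{-\theta x\}$ has arbitrarily remote efficient points at distance at least $cD^2/g$ from $K$.*

### 4.1 Sufficiency

Assume (ii). Suppose that $0\in\operatorname{co}A$ and $\gamma(x)=\gamma(y)=R\ge C_0D$, with $C_0$ large. Put $w=\nabla\gamma(y)-\nabla\gamma(x)$. Positive curvature gives
$$c\frac{|x-y|}R\le|w|\le C\frac{|x-y|}R,\qquad\langle w,x\rangle\le-c\frac{|x-y|^2}R.$$
We have $f(0)=0$ and $\nabla f(0)=w$, and the Hessian of $f$ is $H_{x-z}-H_{y-z}$. Hence
$$|f(z)-\langle w,z\rangle|\le CD^2|x-y|/R^2\qquad(z\in A). \tag{3}$$

If $x\in WE$ and $s=\operatorname{dist}(x,K)$ exceeds a large multiple of $D$, then (2) and (3) give $s\le CD^2/g$. Smaller values of $s$ obey the same bound, because $g\le D$.

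Now let $x\in K$. Take an efficient $y\succeq x$ and put the origin at a zero of $f$ in $\operatorname{co}A$. If $R=\gamma(x)=\gamma(y)<C_0D$, then $|x-y|\le CD$. Otherwise write $x=a'+\lambda(a-b)$ with $a,a'\in\operatorname{co}A^+$, $b\in\operatorname{co}A^-$ and $0\le\lambda\le CR/g$. By (3) and the signs of $f$,
$$\langle w,a-b\rangle\ge-CD^2|x-y|/R^2.$$
Therefore
$$c\frac{|x-y|^2}R\le-\langle w,x\rangle\le C\Big(D+\frac{D^2}g\Big)\frac{|x-y|}R,$$
and $|x-y|\le CD^2/g$. This proves (i). □

### 4.2 Necessity: the gradient is Lipschitz

From now on we assume (i). By Theorem 3.1, $\gamma$ is smooth and strictly convex. So $J=\nabla(\gamma^2/2)=\gamma\nabla\gamma$ is a homeomorphism of $X$, with inverse $\nabla((\gamma^\circ)^2/2)$.

We use Alexandrov's theorem in the following form. The gradient of a differentiable convex function is differentiable almost everywhere. The distributional Hessian is the sum of this pointwise derivative and a positive semidefinite singular measure (Rockafellar and Wets 1998, Chap. 13; Evans and Gariepy 1992, Chap. 6).

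Call $x\in S$ an *Alexandrov point* if $\nabla\gamma$ is differentiable at $x$. Call it *regular* if moreover $H_x$ has rank $n-1$, that is, if the derivative of $J$ at $x$ is invertible.

**Lemma 4.1** *The map $J$ is Lipschitz, and regular points are dense in $S$.*

*Proof* Fix once and for all a pair $\pm x$ of Alexandrov points. Let $\eta\in S^\circ$ be a point where $J^{-1}$ has a derivative $M$, and put $y=J^{-1}\eta$. Choose the sign of $x$ so that $\langle\eta,x\rangle\le0$, and put $\xi=\nabla\gamma(x)$ and $\ell=\eta-\xi$. Then $\langle\ell,x\rangle\le-1$. Also $\langle\ell,y\rangle=1-\langle\xi,y\rangle\ge c$, since $y$ stays away from $x$.

For small $r$ consider the pair
$$A^\pm=\{z:|z|\le2r,\ \pm\langle\ell,z\rangle\ge Nr^2\}.$$
Here $\ell\ge0$ on $K$ and $D^2/g\le C/N$. Let $y_r\succeq x$ be efficient. If $N$ is a large constant, (i) gives $\langle\ell,y_r\rangle\ge-1/2$.

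Each $z\perp\ell$ with $|z|\le r$ is within $Cr^2$ of both $A^+$ and $A^-$, so $|f(z)|\le Cr^2$. Expanding $\gamma$ at $x$, and noting that $\xi=\eta$ on $\ell^\perp$, we obtain
$$|\gamma(y_r+z)-1-\langle\eta,z\rangle|\le Cr^2\qquad(z\perp\ell,\ |z|\le r). \tag{4}$$
By convexity, $\eta_r=\nabla\gamma(y_r)$ satisfies $\langle\eta_r-\eta,z\rangle\le Cr^2$ for these $z$. So $\eta_r$ is within $Cr$ of the line $\eta+\mathbb R\ell$, which meets $S^\circ$ only at $\xi$ and $\eta$. As $\gamma(y_r)\to1$ and $\langle\ell,y_r\rangle\ge-1/2$, the point $\xi$ is not a cluster point of $\eta_r$. Hence $y_r\to y$. The line is transversal to $S^\circ$ at $\eta$, so $\eta_r=\eta+O(r)$.

The function $\gamma-\langle\eta_r,\cdot\rangle$ is convex, nonnegative and positively homogeneous. By (4) it is at most $Cr^2$ at the points $y_r+z$. Since $\langle\ell,y_r\rangle\ge c$ for small $r$, homogeneity extends this bound to a ball of radius $2cr$ about $y_r$. Its gradient is then at most $Cr$ on the ball of radius $cr$. Thus, for each unit vector $e$,
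$$|J(y_r+cre)-J(y_r)|\le Cr,\qquad J(y_r)=\eta+O(r).$$
The differentiability of $J^{-1}$ at $\eta$ gives $cre=M[J(y_r+cre)-J(y_r)]+o(r)$. Letting $r\to0$, we see that $M$ is invertible and $\|M^{-1}\|\le C$, with $C$ independent of $\eta$.

So $y$ is regular, and such points are dense. By homogeneity, the Hessian of $(\gamma^\circ)^2/2$ is at least $cI$ almost everywhere. This function is therefore strongly convex, and $J$ is Lipschitz. □

In particular $H_x$ is bounded on Alexandrov points. For $x,y\in S$ put $\beta(x,y)=1-\langle\nabla\gamma(y),x\rangle$. The strong convexity just proved and the Lipschitz property give
$$c|\nabla\gamma(x)-\nabla\gamma(y)|^2\le\beta(x,y)\le C|x-y|^2. \tag{5}$$
If $x$ is regular, we also have $|y-x|\le C_x\sqrt{\beta(x,y)}$, where $C_x$ denotes a constant depending on $x$.

### 4.3 Necessity: comparison of Hessians

Let $x$ be regular and let $v$ be tangent at $x$, with $|v|=1$. For $0<h\le r$ consider
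$$A^+=\{rv,-rv\},\qquad A^-=\{-hx\},\qquad L_r=\{y:\gamma(y+rv)\le1,\ \gamma(y-rv)\le1\}.$$
For small $r$, Lemma 2.1 provides an efficient maximizer $y_{r,h}$ of $\gamma(y+hx)$ on $L_r$. We put
$$y'_{r,h}=\frac{y_{r,h}+hx}{\gamma(y_{r,h}+hx)},\qquad\rho=r^2/h\ge r.$$

**Lemma 4.2** *There is $\rho_*>0$, depending only on $\gamma$, such that for $\rho\le\rho_*$,*
$$\operatorname{dist}(y_{r,h},\operatorname{span}\{x,v\})\le C\rho,\qquad\beta(x,y'_{r,h})\le C\rho^2+C_xr^2,\qquad|y_{r,h}-x|\le C_x\rho.$$

*Proof* We drop the indices. We have $D\le Cr$, $g\ge ch$ and $K\subset\mathbb R_+x+\mathbb Rv$. By (i), $y$ is within $C\rho$ of this half-plane, which proves the first bound.

Since $(1-Cr^2)x\in L_r$, maximality gives $1-Cr^2\le\gamma(y)\le1$. From
$$1\ge\gamma(y\pm rv)\ge\gamma(y)\pm r\langle\nabla\gamma(y),v\rangle$$
we deduce $|\langle\nabla\gamma(y),v\rangle|\le Cr$. Put $\xi=\nabla\gamma(x)$ and $\eta=\nabla\gamma(y')$. As $|y'-y|\le Cr$, we have $|\langle\eta,v\rangle|\le Cr$ and
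$$y'=\alpha x+tv+e,\qquad\alpha\ge0,\quad|t|\le C,\quad|e|\le C\rho.$$
From $1=\langle\eta,y'\rangle\le\alpha+C\rho$ we get $\alpha\ge1/2$ if $\rho_*$ is small. With $\beta=\beta(x,y')$, inequality (5) gives
$$\alpha\beta\le\langle\eta-\xi,y'-\alpha x\rangle\le Cr|t|+C\rho\sqrt\beta.$$
Moreover $|t|\le C(|y'-x|+\rho)\le C_x\sqrt\beta+C\rho$. The second bound follows, and it implies the third. □

**Lemma 4.3** *Let $x$ be regular, let $x'$ be an Alexandrov point, and let the unit vector $v$ be tangent at both. Then*
$$H_x(v,v)\le H_{x'}(v,v)+C|x-x'|.$$

*Proof* Assume $x\ne x'$. Put $\rho_0=c|x-x'|\le\rho_*$ and $h_0=r^2/\rho_0$, and let $r\to0$. The function
$$V(h)=\max_{y\in L_r}\gamma(y+hx)-h$$
is convex, and $-\beta(x,y'_{r,h})$ is a subgradient at $h$. By Lemma 4.2,
$$V(h_0)-V(r)\le\int_{h_0}^r\Big(C\frac{r^4}{h^2}+C_xr^2\Big)dh\le C\rho_0r^2+o(r^2).$$

The point $y=y_{r,r}$ equals $x+O(r)$. The second order expansion at $x$ therefore gives
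$$\gamma(y+rv)+\gamma(y-rv)-2\gamma(y)=r^2H_x(v,v)+o(r^2),$$
and so
$$V(r)\le\gamma(y)\le1-\tfrac12r^2H_x(v,v)+o(r^2).$$

On the other hand, $L_r$ contains a point $\lambda x'$ with $\lambda=1-\frac12r^2H_{x'}(v,v)+o(r^2)$. Hence
$$V(h_0)\ge\langle\nabla\gamma(x'),\lambda x'+h_0x\rangle-h_0=\lambda-h_0\beta(x,x').$$
These estimates yield $\frac12[H_x(v,v)-H_{x'}(v,v)]\le\beta(x,x')/\rho_0+C\rho_0$. We conclude by (5). □

We shall use an elementary fact, familiar in affine differential geometry. Let $x$ be regular and let $T$ be a symmetric trilinear form. Say that $v,w$ are *conjugate* if they are tangent at $x$ and $H_x(v,w)=0$. The ellipsoid of tangent vectors with $H_x(v,v)=1$ is connected, because $n\ge3$. On it the function $T(v,v,v)$ is odd, and its derivatives are the numbers $3T(v,v,w)$ with $v,w$ conjugate. Thus:

(P) *A bound on $T(v,v,w)$ for conjugate unit vectors bounds $T$ on the tangent space, up to a factor depending on the ellipticity of $H_x$. If these numbers vanish, so does $T$ on the tangent space.*

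**Lemma 4.4** *The restriction of $H$ to regular points has a continuous extension $\bar H$ to $S$. The set $U=\{x\in S:\operatorname{rank}\bar H_x=n-1\}$ is open and nonempty. On the cone over $U$, $\gamma$ is $C^2$ with locally Lipschitz Hessian.*

*Proof* Let $x_1$ be regular and $x_2$ an Alexandrov point. Write $\xi_i=\nabla\gamma(x_i)$, and suppose that $\varepsilon=|\xi_1-\xi_2|$ is small and positive. Let $v$ be a unit tangent vector at $x_1$. The set $S^\circ\cap v^\perp$ is connected and contains $\pm\xi_1$, so it contains a point at distance $\sqrt\varepsilon$ from $\xi_1$. Choose a regular point $x_3$ with $\xi_3$ within $\varepsilon$ of that point.

For $i=1,2$ the angle between $\xi_i$ and $\xi_3$ has order $\sqrt\varepsilon$, and their scalar products with $v$ are $O(\varepsilon)$. So some unit vector within $C\sqrt\varepsilon$ of $v$ is tangent at both $x_i$ and $x_3$. Apply Lemma 4.3 to $(x_1,x_3)$ and to $(x_3,x_2)$. Using the boundedness of $H$ and the relations $H_{x_i}x_i=0$, we obtain
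$$H_{x_1}\le H_{x_2}+C\big(\sqrt\varepsilon+|x_1-x_3|+|x_2-x_3|\big)I. \tag{6}$$
The bracket tends to zero uniformly with $\varepsilon$. Hence $\bar H$ exists, and $\bar H_x\le H_x$ at every Alexandrov point.

The set $U$ is open and contains the regular points. Every Alexandrov point of $U$ is regular, so $H=\bar H$ almost everywhere on $U$. Since $\nabla\gamma$ is locally Lipschitz, $\gamma$ is $C^2$ on the cone over $U$, and $J$ is a local diffeomorphism there. Now (6) shows that $H$ is locally Hölder continuous of order $1/2$ on this cone.

To improve the exponent, let $x$ range over a compact subset of $U$, on which the next constants may depend. Let $v,w$ be conjugate unit vectors at $x$, and let $x'$ and $x''=x'+tw$ be distinct points within a small distance $\varepsilon$ of $x$. Then
$$\nabla\gamma(x')=\nabla\gamma(x)+O(\varepsilon),\qquad\frac{\nabla\gamma(x'')-\nabla\gamma(x')}t=H_xw+O(\sqrt\varepsilon).$$
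The vectors $\nabla\gamma(x)$ and $H_xw$ are uniformly independent and orthogonal to $v$. So some unit vector $v'=v+O(\sqrt\varepsilon)$ is tangent at both $x'$ and $x''$. Lemma 4.3 in both orders, homogeneity and the Hölder bound give
$$(H_{x''}-H_{x'})(v,v)=(H_{x''}-H_{x'})(v',v')+O(\varepsilon)=O(\varepsilon).$$
Similarly $H_{x'+tx}-H_{x'}=O(\varepsilon)$ for $t=O(\varepsilon)$, because $x'+tx=(1+t)x'+O(\varepsilon^2)$.

Let $\chi_\varepsilon$ be a standard mollifier of radius $\varepsilon$, and put $T=\nabla^3(\gamma*\chi_\varepsilon)(x)$. A directional derivative of $\chi_\varepsilon$ has $L^1$ norm $O(1/\varepsilon)$ and has integral zero on each line in that direction. The two estimates above therefore bound $T(v,v,w)$ and $T(x,\cdot,\cdot)$ independently of $\varepsilon$. By (P), $T$ is bounded. Homogeneity extends the bound off $S$, so $H$ is locally Lipschitz. □

### 4.4 Necessity: the curvature does not vanish

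**Lemma 4.5** *Let $H$ be differentiable at $x\in U$, and put $T=\nabla^3\gamma(x)$. If $v,w$ are conjugate, $|v|=1$ and $0<\theta\le1$, then*
$$|T(v,v,w)|\le2\theta|H_xw|\,\liminf_{r\to0}\frac{\operatorname{dist}(y_{r,\theta r},\operatorname{span}\{x,v\})}r.$$

*Proof* Write $y=y_{r,\theta r}=x+z$. By Lemma 4.2 we may assume that $z/r\to\zeta$ along a sequence realizing the lower limit. By the Fritz John condition, the vectors $q_\pm=\nabla\gamma(y\pm rv)$ and $q_0=\nabla\gamma(y+\theta rx)$ are linearly dependent. Homogeneity and Taylor's formula give
$$q_0=\nabla\gamma\Big(x+\frac z{1+\theta r}\Big)=\nabla\gamma(y)-\theta rH_xz+o(r^2),$$
$$q_++q_-=2\nabla\gamma(y)+r^2T(v,v,\cdot)+o(r^2).$$
So the dependent vectors $q_0$, $(q_+-q_-)/(2r)$ and $(q_++q_--2q_0)/r^2$ tend to
$$\nabla\gamma(x),\qquad H_xv,\qquad T(v,v,\cdot)+2\theta H_x\zeta.$$
The first two limits are independent and orthogonal to $w$, so the third is orthogonal to $w$. Thus $T(v,v,w)=-2\theta\langle\zeta,H_xw\rangle$. It remains to note that $H_xw$ is orthogonal to $x$ and $v$. □

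*End of the proof of Theorem 4.1* We must show that $U=S$. By Lemmas 4.2 and 4.5, at almost every $x\in U$,
$$|T(v,v,w)|\le C|v|^2|H_xw|\qquad(v,w\text{ conjugate}), \tag{7}$$
with $C$ independent of $x$.

Put $m=n-1\ge2$. Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of the form $H_x$ on the tangent space, with orthonormal eigenvectors $e_i$. Since $H_xe_i\perp x$, we have $|H_xe_i|\le C\lambda_i$. Write $T_{ijk}=T(e_i,e_j,e_k)$.

For $i\ne j$, apply (7) first to $(e_j,e_i)$, and then to the two pairs $(e_i\pm e_j,\ e_i/\lambda_i\mp e_j/\lambda_j)$. Adding the last two expressions and using the first, we obtain
$$|T_{ijj}|\le C\lambda_i,\qquad\Big|\frac{T_{iii}}{\lambda_i}-2\frac{T_{ijj}}{\lambda_j}\Big|\le C. \tag{8}$$
It follows that the linear form
$$\Theta(u)=2\,T(e_m,e_m,u)/\lambda_m-T(e_1,e_1,u)/\lambda_1$$
is uniformly bounded on unit tangent vectors. Indeed, (8) with $(i,j)=(1,m)$ bounds $\Theta(e_1)$. For $k\ne1$, (8) bounds successively $T_{k11}/\lambda_1$ (as $\lambda_k\le\lambda_1$), $T_{kkk}/\lambda_k$ and $T_{kmm}/\lambda_m$. This bounds $\Theta(e_k)$.

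The function $\psi=\log(\lambda_m^2/\lambda_1)$ is locally Lipschitz on $U$. If $v$ is a unit tangent vector at $x$ and $x'\in S$ is near $x$, then $v'=v-\langle\nabla\gamma(x'),v\rangle x'$ is tangent at $x'$. It satisfies $H_{x'}(v',v')=H_{x'}(v,v)$ and $||v'|-1|\le C|x'-x|$. Using $v=e_m$ and $v=e_1$ in the Rayleigh quotients at $x'$, we find
$$\psi(x')-\psi(x)\le\Theta(x'-x)+C|x'-x|+o(|x'-x|).$$
Hence $|\nabla\psi|\le C$ almost everywhere on $U$.

Follow a rectifiable path in $S$ starting in $U$. As long as it stays in $U$, $\psi$ is bounded below, and so is $\lambda_m\ge e^\psi$. By the continuity of $\bar H$, the path has no first point outside $U$. Thus $U=S$, and Lemma 4.4 gives (ii). □

*Proof of Theorem 4.2* By Theorem 4.1, the preceding lemmas apply. Suppose that $T(v,v,w)=0$ for all conjugate $v,w$ at almost every $x$. By (P), $T$ vanishes on tangent vectors, and then so does the Cartan tensor $\nabla^3(\gamma^2/2)(x)$. This tensor also vanishes when one argument is $x$, by homogeneity. The locally Lipschitz Hessian of $\gamma^2/2$ is therefore constant, so $\gamma$ derives from a scalar product. This was excluded.

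Hence $T(v,v,w)\ne0$ for some $x$ and some conjugate unit vectors $v,w$. The points $y_{r,\theta r}/r$ are efficient for the pair of the statement and tend to infinity. By Lemma 4.5, their distance to $K\subset\operatorname{span}\{x,v\}$ is eventually at least $c/\theta$. Finally $D^2/g\le C/\theta$. □

## 5 The case of the $\ell_p$ norms

For $p\ne2$ put
$$\nu_p=\begin{cases}(3-p)/2&\text{if }1\le p<2,\\ 1/2&\text{if }2<p<\infty,\\ 1&\text{if }p=\infty.\end{cases}$$

**Theorem 5.1** *Let $n\ge3$ and let $\gamma$ be the $\ell_p$ norm, $p\ne2$. Then $\Delta(R)=O(R^{\nu_p})$ for every separated pair. Some pair with at most three points satisfies $\Delta(R)\ge cR^{\nu_p}$ for all large $R$.*

For $p=1$ and $p=\infty$ this follows from Theorem 3.1. We thus assume $1<p<\infty$. Constants may now depend on the pair, and $R$ is large. Put $\phi(t)=|t|^{p-2}t$ and
$$Q(t,z)=\frac{|t-z|^p-|t|^p}p+\phi(t)z=\int_0^z[\phi(t)-\phi(t-\tau)]\,d\tau.$$
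For $z$ in a bounded interval we have $|Q|\le C$ if $p<2$. If $p>2$, then
$$|Q(t,z)|\le C(1+|t|)^{p-2},\qquad|\partial_tQ(t,z)|\le C|t|^{p-3}\quad\text{for large }|t|. \tag{9}$$

### 5.1 Weakly efficient points are close to $K$

Let $x\in WE$ with $s=\operatorname{dist}(x,K)$ large. Take $y$ from Lemma 2.2, and put $R=\gamma(x)=\gamma(y)$ and $W=R^{p-1}w$. Thus $W_i=\phi(y_i)-\phi(x_i)$. The function $[\gamma(x-z)^p-\gamma(y-z)^p]/p$ has the sign of $f$, and it equals
$$\langle W,z\rangle+\sum_i[Q(x_i,z_i)-Q(y_i,z_i)].$$
So (2) gives
$$|W|\,s/R\le C\max_{z\in A}\max_i|Q(x_i,z_i)-Q(y_i,z_i)|. \tag{10}$$

If $p<2$, the right-hand side is bounded, while $|W|\ge cR^{p-2}|y-x|\ge csR^{p-2}$. Hence $s^2\le CR^{3-p}$.

If $p>2$, put $L=|W|^{1/(p-1)}$. Since $|W_i|\ge c|y_i-x_i|^{p-1}$, we have $L\ge c|y-x|\ge cs$. Fix a large constant $C_1$. If $|x_i|\le C_1L$, both values of $Q$ in (10) are $O(L^{p-2})=O(|W|/L)$. If $|x_i|>C_1L$, then $y_i/x_i\in[1/2,2]$, and (9) bounds their difference by
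$$C|x_i|^{p-3}|y_i-x_i|\le C|W|/|x_i|\le C|W|/L.$$
So (10) gives $s/R\le C/L\le C/s$, that is, $s\le C\sqrt R$.

### 5.2 Points of $K$ are close to efficient points

Put the origin in $A^+$. It suffices to approximate each $x\in\Gamma$ with $|x|\le R$. Write $x/(p-1)=\lambda(a-b)$ with $a\in\operatorname{co}A^+$, $b\in\operatorname{co}A^-$ and $0\le\lambda\le CR$. Expanding $a$ and $b$ as convex combinations and adding a unit mass at the origin, we obtain a finitely supported signed measure $\sigma$ on $A$. It is nonnegative on $A^+$ and nonpositive on $A^-$, and it has mass $1$, first moment $x/(p-1)$ and total variation $O(R)$.

For any such measure,
$$\frac1p\int\gamma(y-z)^p\,d\sigma(z)=\sum_iG_i(y_i),$$
where
$$G_i(t)=P_i(t)+\int Q(t,z_i)\,d\sigma(z),\qquad P_i(t)=\frac{|t|^p}p-\frac{x_i\phi(t)}{p-1}.$$
Note that $P_i'(t)=|t|^{p-2}(t-x_i)$. The sum is coercive, so by Lemma 2.1 it has an efficient minimizer $y$. Each $y_i$ minimizes $G_i$.

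If $p<2$, then $|G_i-P_i|\le CR$. With $h=|y_i-x_i|$ we get
$$\tfrac12(R+h)^{p-2}h^2\le P_i(y_i)-P_i(x_i)\le CR.$$
This forces $h\le R$, and then $h\le CR^{(3-p)/2}$.

Let $p>2$. If $|y_i|\ge\sqrt R$, the equation $G_i'(y_i)=0$ and (9) give
$$|y_i-x_i|\le CR/|y_i|\le C\sqrt R. \tag{11}$$
Suppose that $|y_i|<\sqrt R$ and $|x_i|=N\sqrt R$ with $N\ge1$. By (9),
$$-CNR^{p/2}\le G_i(y_i)\le G_i(x_i)\le\Big(CN^{p-2}-\frac{N^p}{p(p-1)}\Big)R^{p/2}.$$
So $N$ is bounded. In every case $|y-x|\le C\sqrt R$, which completes the upper bound.

### 5.3 An extremal configuration

Take $u=(0,1,1,0,\dots,0)$, $v=(1,1,-1,0,\dots,0)$, $A^+=\{u\}$ and $A^-=\{v,-v\}$. The form $2z_1-z_2+z_3$ vanishes on $K$. It suffices to find an efficient $y$ with $|y|=O(R)$ and $|2y_1-y_2+y_3|\ge cR^{\nu_p}$.

*Case $p>2$.* In Sect. 5.2 give mass $R+1$ to $u$ and mass $-R/2$ to each of $\pm v$. Then $x=(p-1)(R+1)u$, and (11) gives $y_2-y_3=O(1)$. Moreover
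$$pG_1(t)=|t|^p-\frac R2\big[|t+1|^p+|t-1|^p-2|t|^p\big],$$
and the bracket lies between two positive multiples of $(1+|t|)^{p-2}$. Evaluating at a small multiple of $\sqrt R$ shows that $G_1(y_1)\le-cR^{p/2}$. Hence $|y_1|\ge c\sqrt R$, as required.

*Case $p<2$.* Let $s=\varepsilon R^{(3-p)/2}$ and $x=(0,R+s,R-s,0,\dots,0)$, and take an efficient $y\succeq x$. By Lemma 3.1, $y_2$ and $y_3$ equal $R+o(R)$. Put
$$F(z)=\gamma(x-z)^p-\gamma(y-z)^p,\qquad q(t)=(t+1)^p-(t-1)^p,\qquad\delta_i=q(y_i)-q(x_i)\quad(i=2,3).$$
We have $F(u)\ge0\ge F(\pm v)$. Direct computation gives
$$0\le2F(u)-F(v)-F(-v)=\delta_2+\delta_3-\omega(y_1), \tag{12}$$
$$F(v)-F(-v)=\delta_2-\delta_3+|y_1+1|^p-|y_1-1|^p, \tag{13}$$
where $\omega(t)=2+2|t|^p-|t+1|^p-|t-1|^p$. The function $\omega$ is bounded and tends to $2$ at infinity.

Write $q(t)=\Lambda((t-1)^p)$ with $\Lambda(\tau)=(\tau^{1/p}+2)^p-\tau$. Since $\Lambda'(\tau)=(1+2\tau^{-1/p})^{p-1}-1$, the function $\Lambda$ is increasing and concave, and $|\Lambda''(\tau)|\le C\tau^{-1-1/p}$. With $\tau_i=(x_i-1)^p$, the inequality $F(u)\ge0$ implies $(y_2-1)^p+(y_3-1)^p\le\tau_2+\tau_3$. Therefore
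$$\delta_2+\delta_3\le2\Lambda\Big(\frac{\tau_2+\tau_3}2\Big)-\Lambda(\tau_2)-\Lambda(\tau_3)\le CR^{-p-1}(sR^{p-1})^2=C\varepsilon^2.$$

Fix $\varepsilon$ so that $C\varepsilon^2\le1$. By (12), $\omega(y_1)\le1$, so $y_1=O(1)$. The same relation shows that $\delta_2+\delta_3$ and $F(\pm v)$ are bounded. By (13), $\delta_2-\delta_3$ is bounded as well. Since $q'\ge cR^{p-2}$ on $[R/2,2R]$, we obtain
$$y_i-x_i=O(R^{2-p})=o(s)\qquad(i=2,3).$$
Thus $|2y_1-y_2+y_3|\ge s$ for large $R$. The proof of Theorem 5.1 is complete. □

## 6 Conclusion

For separated demand and without constraints, the Euclidean description of the efficient set is asymptotically correct for all data exactly when the norm is smooth and strictly convex. In the plane it is then exact outside a bounded set. In higher dimension its error is uniformly of order at most $D^2/g$ exactly for norms of class $C^{2,1}_+$, and the worst error for $\ell_p$, $p\neq2$, grows like $R^{\nu_p}$.

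Theorem 4.1 concerns a bound which is uniform in the data. We have not characterized the norms for which $\Delta(\infty)$ is merely finite for each pair. An exact description of the $\ell_p$ efficient sets near the demand points also remains open.
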